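\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\pr}{\operatorname{pr}}
\allowdisplaybreaks

\title[From Many Firms to Finitely Many Products]{From Many Firms to Finitely Many Products:\\ Logit Competition on Generic Simple Manifolds}
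\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study competition in locations and prices under logit demand, with consumers uniformly distributed on a Riemannian product space. The space has dimension at least two and is simple: it has a strictly convex boundary, unique geodesics and no conjugate points. Mismatch costs are quadratic, or another smooth function of squared distance with positive slope. We prove that for a generic metric, at every finite intensity of choice, the number of distinct products in a pure equilibrium is bounded independently of the number of firms. For a generic metric and almost every intensity of choice, pure equilibria exist whenever the number $N$ of firms is large enough. They all have the same number of clusters, whose positions and shares solve one concave program up to $O(1/N)$. These results hold both when prices are set together with locations and when they are set afterwards. The bound on variety also shows that the dispersion forced by a continuous symmetry of a simple space disappears under an arbitrarily small change of metric.
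\end{abstract}

\maketitle

\section{Introduction}

Many markets have far more sellers than designs. \citet{hotelling} explained this sameness as an outcome of competition, but his duopolists separate under quadratic costs \citep{dgt}, and on the circle of \citet{salop} each additional firm brings an additional product. \citet{eaton} suggested that what survives of minimum differentiation is a principle of \emph{local clustering}. With logit demand, \citet{dgpt} showed that all firms can locate at the center of a segment when choice is noisy enough. Less is known once choice becomes more precise, where the study of dispersed equilibria has been largely numerical \citep{dgt87,adt}. In a related game without prices, \citet{hron} show that pure equilibria can fail to exist, and they observe local clusters in simulations.

\citet{lk} place the logit model on a Riemannian manifold of feasible products and ask which features of its geometry make firms cluster. They obtain a local condition for all firms to choose the same point. With three or more firms, the condition fails when the intensity of choice is high, and also when a continuous symmetry moves the candidate point. This leaves open what the market looks like after the single cluster breaks up. Does an equilibrium exist? Do firms fill the product space as they become numerous?

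This paper shows that, on simple product spaces with smooth costs, \emph{a generic geometry supports only boundedly many products, however many firms compete.} Simple spaces include the smooth strictly convex domains of Euclidean space, of any complete simply connected manifold of nonpositive curvature, and of an open hemisphere. Smooth costs include the quadratic one. We work in dimension at least two, with uniform consumers and pure strategies, and ``generic'' is meant in the sense of Baire category.

We obtain four results in this setting, each for both the simultaneous and the two-stage game. First, for a generic metric and \emph{every} finite intensity of choice, the number of distinct equilibrium locations is bounded independently of the number $N$ of firms (Theorem~\ref{thm:variety}). Firms in a cluster choose exactly the same product. Second, for a generic metric and almost every intensity of choice, equilibria exist for all large $N$. A concave program gives their number of clusters exactly, their positions up to $O(1/N)$, and their sizes up to a bounded number of firms (Theorems~\ref{thm:exist} and~\ref{thm:regular}). Third, these equilibria lose only $O(N^{-2})$ of total surplus when surplus includes idiosyncratic tastes. Fourth, restrictions of this kind are needed. Equilibria with many firms cannot have bounded variety on the circle, nor, when choice is precise enough, on the round ball or on the segment with linear costs.

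The concave program is Shannon's rate--distortion problem \citep{berger}. Its solution is known to be discrete for bounded scalar sources under quadratic loss \citep{fix,rose}, as are optimal actions in related models of rational inattention \citep{jung}. \citet{ps} prove generic nondegeneracy for its finite-sample version on the line. These finiteness results rest on the fact that an analytic function of one variable has isolated zeros. That argument fails in higher dimensions, and so does its conclusion. We use the geometry instead. A change in rivals' locations affects a firm's payoff only through a smoothing integral, whereas a change of metric acts through an elliptic operator. Hence no arrangement of rivals can offset a suitably chosen fine ripple in the metric.

Pure equilibria with many players have been obtained in deterministic location games without prices, on networks \citep{fs} and with finitely many relevant positions \citep{frongillo}. Here the finite set of positions arises from a continuum, and prices are endogenous. Our bound also differs from the finiteness property of \citet{shaked}, which limits the number of active \emph{firms} under vertical differentiation. In our model every firm is active.

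\section{Product Space, Demand and Variety}

\subsection{General setup}

We use the model of \citet{lk}. There are $N\ge2$ firms with marginal cost $c$. Products are points of a compact Riemannian $d$-manifold $(\M,g)$ with distance $d_\M$ and volume $\V$. Consumers are distributed according to $\mu=\V/\V(\M)$, and each buys one unit. A consumer at $x$ who buys product $y_i$ at price $p_i$ obtains
\[
\bar U-p_i-\varphi\big(d_\M(x,y_i)^2\big)+e_i/\beta ,
\]
where the $e_i$ are independent standard Gumbel shocks and $\beta\in(0,\infty)$ is the intensity of choice. Put
\[
k_y(x)=k(x,y)\triangleq\exp\big(-\beta\varphi(d_\M(x,y)^2)\big).
\]
Choice probabilities and profits are
\[
f_i(x)=\frac{e^{-\beta p_i}k(x,y_i)}{\sum_j e^{-\beta p_j}k(x,y_j)},\qquad \Pi_i=(p_i-c)\int f_i\,d\mu .
\]
The next two assumptions are in force except in Section~\ref{sec:canonical}.

\begin{ass}[Simple Product Space]\label{ass:simple}
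The dimension is $d\ge2$, the boundary is strictly convex, and for every $y\in\M$ the map $\exp_y$ is a diffeomorphism from its domain onto $\M$.
\end{ass}

\begin{ass}[Smooth Mismatch Cost]\label{ass:cost}
The function $\varphi$ is fixed and smooth on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi'>0$ on $(0,\infty)$.
\end{ass}

Assumption~\ref{ass:cost} covers the costs $d_\M^\alpha$ with $\alpha=2,4,6,\dots$. Appendix~\ref{app:geometry} recalls the standard facts about simple manifolds. In particular, $k$ is smooth on $\M\times\M$, and we may identify $\M$ with the closed unit ball of $\R^d$. We take derivatives in these coordinates. The smooth simple metrics form an open set $\mathcal G$ in the $C^\infty$ topology. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\mathcal G$. By Baire's theorem such an intersection is dense.

\subsection{The attraction function}

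For a positive continuous function $S$ and a nonzero finite measure $\nu$ on $\M$, define
\[
F_S(y)\triangleq\int\frac{k_y}{S}\,d\mu,\qquad S_\nu\triangleq\int k_y\,d\nu(y),\qquad F_\nu\triangleq F_{S_\nu},\qquad J(\nu)\triangleq\int\log S_\nu\,d\mu .
\]
When firms are distributed according to $\nu$, the index $S_\nu(x)$ measures how well consumer $x$ is served. The \emph{attraction} $F_\nu(y)$ is the demand of a small firm at $y$ relative to the average, and $\int F_\nu\,d\nu=1$. We call a probability measure \emph{optimal} if it maximizes $J$ among probability measures. The following characterization is classical \citep{berger,lindsay}.

\begin{lem}[Optimal Product Lines]\label{lem:optimal}
Optimal measures exist. They share one index $S_*$, and hence one attraction function $F_*$. A probability measure $\nu$ is optimal if and only if $F_\nu\le1$, and it is then supported on $\{F_*=1\}$.
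\end{lem}

\begin{proof}
The functional $J$ is weakly continuous and is strictly concave as a function of $S_\nu$. Its derivative at $\nu$ toward the point mass $\delta_y$ is $F_\nu(y)-1$. The last claim follows from $\int F_\nu\,d\nu=1$.
\end{proof}

Moving from a boundary point along the inward normal reduces the distance to every interior consumer at a positive rate. Therefore
\begin{equation}\label{eq:inward}
\text{every $F_S$ has a positive inward normal derivative on $\partial\M$.}
\end{equation}

\section{Game Analysis with Many Firms}

In the \emph{simultaneous game}, each firm chooses $(y_i,p_i)\in\M\times[c,\infty)$. In the \emph{two-stage game}, firms choose locations, observe them, and then choose prices. An \emph{equilibrium} is a pure Nash equilibrium of the first game or a pure subgame perfect equilibrium of the second. Its \emph{variety} is the number of distinct points among $y_1,\dots,y_N$.

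Write $\eps=1/N$, $m_i=\beta(p_i-c)$ and $a_i=e^{1-m_i}$, and set
\[
\nu_N=\eps\sum_j\delta_{y_j},\qquad S=\eps\sum_j a_jk_{y_j},\qquad S_{-i}=S-\eps a_ik_{y_i}.
\]
Then $f_i=\eps a_ik_{y_i}/S$ and $N\beta\Pi_i=m_ia_iF_S(y_i)$.

\begin{lem}[Payoffs with Many Firms]\label{lem:many}
The following statements hold for all large $N$, uniformly over location profiles and over $\beta$ in a compact interval.
\begin{enumerate}
\item The price game has a unique pure equilibrium. It is the only solution of the price first-order conditions, it depends smoothly on locations, and
\[
m_i=1+\frac{\eps}{F_S(y_i)}\int\Big(\frac{k_{y_i}}{S}\Big)^2d\mu+O(\eps^2).
\]
\item Starting from these prices, let $V_i(y)$ be the value of $N\beta\Pi_i$ after firm $i$ moves to $y$. In the simultaneous game firm $i$ alone reprices optimally; in the two-stage game all prices move to their new equilibrium. In both cases,
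\[
V_i(y)=F_{S_{-i}}(y)-\eps\int\Big(\frac{k_y}{S_{-i}}\Big)^2d\mu+O(\eps^2)\quad\text{in }C^2(\M).
\]
\item In each game there is a smooth map $H:\M\to\R^d$, depending on the profile but not on $i$, such that $\nabla V_i(y_i)=H(y_i)$ for all $i$, and $H=\nabla F_{\nu_N}+O(\eps)$ in every $C^n(\M)$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:timing}. For large $N$, a location profile with the prices in (1) is an equilibrium outcome exactly when each $y_i$ maximizes $V_i$. By \eqref{eq:inward} and (3), equilibrium locations are then interior zeros of $H$.

\begin{prop}[Competitive Limit]\label{prop:limit}
In any equilibrium of either game, $\max F_{\nu_N}=1+O(\eps)$ and $F_{\nu_N}(y_i)=1+O(\eps)$ for every $i$. For fixed $\beta$, every weak limit of equilibrium distributions $\nu_N$ as $N\to\infty$ is optimal.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:many}, $V_i=F_{\nu_N}+O(\eps)$. Each number $F_{\nu_N}(y_i)$ is therefore within $O(\eps)$ of $\max F_{\nu_N}$, and the average of these numbers is $1$. A weak limit $\nu$ satisfies $F_\nu\le1$, so Lemma~\ref{lem:optimal} applies.
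\end{proof}

Proposition~\ref{prop:limit} does not limit variety. The maximizers of $F_*$ could form a continuum, and even near an isolated maximizer all firms could choose different points. Our first theorem excludes both possibilities.

\begin{thm}[Bounded Variety]\label{thm:variety}
Under Assumptions~\ref{ass:simple} and~\ref{ass:cost}, a generic metric has the following property. For every compact interval $I\subset(0,\infty)$ there is $\bar K<\infty$ such that, for all $\beta\in I$ and all $N$, every equilibrium of either game has variety at most $\bar K$.

The same bound holds at every rest point of gradient adjustment in the simultaneous game, that is, whenever $\partial_{p_i}\Pi_i=0$ and $\nabla_{y_i}\Pi_i=0$ for all $i$.
\end{thm}

\section{The geometric mechanism behind bounded variety}

\subsection{Definition and local bound}

We first identify the critical points near which only boundedly many products can gather. Let $P_n$ be the space of real polynomials of degree at most $n$ in $d$ variables.

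\begin{defi}[Finite Type]
Let $n\ge1$. A smooth function $f$ is \emph{$n$-degenerate} at $y$ if the Taylor polynomials of order $n-1$ at $y$ of the functions $q\,\partial_af$, for polynomials $q$ and $1\le a\le d$, span a subspace of codimension at least $n$ in $P_{n-1}$. It has \emph{finite type} at $y$ if for some $n$ it is not $n$-degenerate there.
\end{defi}

Being $1$-degenerate means having a critical point. In general, $n$-degeneracy is the vanishing of certain minors of a matrix that depends linearly on the $n$-jet of $f$ at $y$, that is, on its Taylor polynomial of order $n$. It is thus a closed algebraic condition. It is unchanged by invertible affine changes of variable and by multiplying $f$ by a nonzero constant.

The next lemma adapts standard facts of singularity theory. Part (2) is a form of a theorem of \citet{tougeron}.

\begin{lem}\label{lem:type}
\begin{enumerate}
\item Suppose that $H_j\to\nabla f$ in $C^\infty$ near $y$, and that $H_j$ has $n$ distinct zeros, all tending to $y$. Then $f$ is $n$-degenerate at $y$. In particular, critical points of finite type are isolated.
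\item Let $\Sigma_s\subset P_s$ be the algebraic set of polynomials that are $n$-degenerate at $0$ for all $n\le s$. Its codimension tends to infinity with $s$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Given points $x_0,\dots,x_{n-1}$, the polynomial
\[
\mathcal K\psi(x)=\sum_{l=0}^{n-1}\int_{\Delta_l}D^l\psi(t_0x_0+\dots+t_lx_l)[x-x_0,\dots,x-x_{l-1}]\,dt
\]
belongs to $P_{n-1}$ and agrees with $\psi$ at these points \citep{kergin,mm}. Here $\Delta_l$ is the standard simplex, with total mass $1/l!$. Let $\mathcal K_j$ be this operator for the $n$ zeros of $H_j$. The polynomials in $P_{n-1}$ that vanish at those zeros form a subspace $Z_j$ of codimension $n$. Along a subsequence, $Z_j$ converges to a subspace $Z$ of codimension $n$. For each component $H_j^a$ we have $\mathcal K_j(qH_j^a)\in Z_j$. By the displayed formula, this polynomial tends to the Taylor polynomial of $q\,\partial_af$ at $y$, which therefore lies in $Z$.

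(2) For an integer $e\ge2$ put $\psi_e(\zeta)=\sum_a\zeta_a^e$ and $n(e)=(e-1)^d+1\ge e$. Only $(e-1)^d$ monomials are divisible by none of the $\zeta_a^{e-1}$, so $\psi_e$ is not $n(e)$-degenerate at $0$. Choose a minor that is nonzero at $\psi_e$. Its value at $f+t\psi_e$ is a polynomial in $t$ with nonzero leading coefficient. Hence, for any $f$, the function $f+t\psi_e$ is $n(e)$-degenerate at $0$ for only finitely many $t$.

Given $L$, choose $e_1,\dots,e_L$ with $e_{l+1}>n(e_l)$, and let $s\ge n(e_L)$. Whether $f+\sum_l t_l\psi_{e_l}$ is $n(e_j)$-degenerate depends only on $t_1,\dots,t_j$. By induction, it lies in $\Sigma_s$ for only finitely many $t\in\R^L$. So $\Sigma_s$ meets every translate of an $L$-dimensional subspace in a finite set, and its codimension is at least $L$.
\end{proof}

\subsection{Ripples in the metric pass into demand}

Replace $g$ by $(1+\tau u)g$ for a smooth function $u$. By the first variation of energy, the derivative of the kernel at $\tau=0$ is
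\begin{equation}\label{eq:kdot}
\dot k_u(x,y)=-\beta\varphi'(d_\M^2)\,d_\M^2\,k(x,y)\int_0^1u\big(\exp_y(t\exp_y^{-1}x)\big)\,dt ,
\end{equation}
where $d_\M=d_\M(x,y)$. For a smooth real weight $\omega$, put
\[
A_\omega u(y)\triangleq-\int\dot k_u(x,y)\,\omega(x)\,d\V(x).
\]
Let $y$ be interior and let $\theta$ range over the $g$-unit sphere at $y$. Write $\ell(y,\theta)$ for the time at which the geodesic in direction $\theta$ reaches $\partial\M$, and $\mathcal J\,dt\,d\theta$ for the volume in polar coordinates. Exchanging the order of integration gives
\begin{align}
A_\omega u(y)&=\iint_{0\le t\le\ell(y,\theta)} b_\omega(y,\theta,t)\,u(\exp_yt\theta)\,dt\,d\theta,\label{eq:A}\\
b_\omega(y,\theta,t)&=\beta\int_t^{\ell(y,\theta)}t'\varphi'(t'^2)\,e^{-\beta\varphi(t'^2)}\,\omega(\exp_yt'\theta)\,\mathcal J(y,\theta,t')\,dt'.\label{eq:b}
\end{align}

Every consumer's path to $y$ crosses a small neighborhood of $y$. A ripple of wavelength $\delta$ in the metric is therefore damped only by a factor $\delta$. The next lemma makes this precise. It parallels the ellipticity of the normal operator of the geodesic X-ray transform \citep{su,psu}.

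\begin{lem}[Response to a Ripple]\label{lem:symbol}
Let $\chi\in C_c^\infty(\inte\M)$, $\xi\in\R^d\setminus\{0\}$ and $u(z)=\chi(z)e^{\ii\xi\cdot z/\delta}$. As $\delta\downarrow0$,
\[
A_\omega u(y)=\delta\,e^{\ii\xi\cdot y/\delta}\big(\chi(y)\,\sigma_\omega(y,\xi)+O(\delta)\big),
\]
where the error bound also holds for each derivative of the error in $y$. Off the support of $\chi$, the function $A_\omega u$ and its derivatives are $O(\delta^n)$ for every $n$. The estimates are locally uniform in $y\in\inte\M$, $\xi$ and $\beta$, and uniform for $\omega$ in a bounded subset of $C^\infty(\M)$. The coefficient $\sigma_\omega(y,\xi)$ is continuous in $(\beta,\omega,y,\xi)$ and positively homogeneous of degree $-1$ in $\xi$, and
\begin{equation}\label{eq:real}
\re\sigma_\omega(y,\xi)=\frac{\pi}{|\xi|_g}\int_{\{\theta:\ \xi\cdot\theta=0\}}b_\omega(y,\theta,0)\,d\theta .
\end{equation}
In particular, $\re\sigma_\omega>0$ if $\omega>0$.
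\end{lem}

For $d=2$ the integral in \eqref{eq:real} is a sum over two points. We also need to control the nonlinear effect of a ripple on derivatives of every order.

\begin{lem}[Linearization]\label{lem:linear}
Let $\mathcal O\subset\mathcal G$ be a neighborhood of $g$, and let $I\subset(0,\infty)$ be compact. There is an integer $r\ge2$ with the following property. Suppose that real functions $u_\delta$ satisfy $\partial^\gamma u_\delta=O(\delta^{-|\gamma|})$ for every multi-index $\gamma$. Then $g_\delta=(1+\delta^ru_\delta)g$ lies in $\mathcal O$ for small $\delta$, and its attraction functions satisfy
\[
F^\delta_\nu=G-\delta^rA_\omega u_\delta+R,\qquad \partial^\gamma G=O(1),\qquad\partial^\gamma R=O(\delta^{r+2-|\gamma|})
\]
for every $\gamma$. Here $A_\omega$ and $\omega=1/(\V(\M)S_\nu)$ are computed with $g$. Moreover, $F^\delta_\nu\to F_\nu$ in $C^1(\M)$. All estimates are uniform over $\beta\in I$ and probability measures $\nu$.
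\end{lem}

Both lemmas are proved in Appendix~\ref{app:geometry}.

\subsection{No distribution of firms can offset a generic geometry}

\begin{prop}\label{prop:generic}
For a compact interval $I\subset(0,\infty)$, let $\mathcal U_I$ be the set of simple metrics for which $F_\nu$ has finite type at every point, for every $\beta\in I$ and every probability measure $\nu$. Then $\mathcal U_I$ is open and dense in $\mathcal G$.
\end{prop}

Ordinary transversality does not apply, because $\nu$ ranges over an infinite-dimensional set. We use ripples whose frequencies are almost parallel. The measure $\nu$ then affects the high derivatives of $F_\nu$, to leading order, through a single complex number.

\begin{proof}
Having finite type is an open condition on $(g,\beta,\nu,y)$, and $(\beta,\nu,y)$ ranges over a compact space. Hence $\mathcal U_I$ is open.

For density, fix $g$ and a neighborhood $\mathcal O$, and take $r$ from Lemma~\ref{lem:linear}. By \eqref{eq:inward} and compactness, there is a compact set $\M_0\subset\inte\M$ outside which $|\nabla F_\nu|$ is bounded away from zero, uniformly in $\beta$ and $\nu$. Choose a real $\chi\in C_c^\infty(\inte\M)$ equal to $1$ near $\M_0$.

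\textit{Step 1: the set to avoid.} Let $\pr:P_s\to P_s/P_{r+1}$ discard the terms of degree at most $r+1$, and let $\Sigma'$ be the closure of $\pr(\Sigma_s)$. This set is semialgebraic, with codimension at least $\operatorname{codim}\Sigma_s-\dim P_{r+1}$. By Lemma~\ref{lem:type}, we can fix $s>r+1$ so that this codimension exceeds $d+2$.

\textit{Step 2: the shape of the ripple.} Let $\Xi=\{1,\dots,s+1\}^d$. For $\lambda\in\mathbb C^\Xi$, $\sigma\in\mathbb C\setminus\{0\}$ and $\vartheta\in(\R/2\pi\mathbb Z)^d$, let $T(\lambda,\sigma,\vartheta)$ be the image under $\pr$ of the $s$-jet at $0$ of
\begin{equation}\label{eq:model}
\zeta\longmapsto\re\sum_{\xi\in\Xi}\lambda_\xi\,\frac{\sigma}{\xi_1}\,e^{\ii\xi\cdot(\vartheta+\zeta)} .
\end{equation}
No nonzero polynomial of degree at most $s$ vanishes on $\Xi$. So the $s$-jets of these exponentials span all complex $s$-jets, and $T$ is a surjective real-linear function of $\lambda$. Thus $T$ is a submersion, and $T^{-1}(\Sigma')$ is a finite union of submanifolds of codimension greater than $d+2$. The pair $(\sigma,\vartheta)$ has only $d+2$ real coordinates, so the projection of $T^{-1}(\Sigma')$ to $\mathbb C^\Xi$ has measure zero. Fix $\lambda$ outside this projection.

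Let $\mathbf e_1=(1,0,\dots,0)$. As $(\beta,\nu,y)$ varies with $y\in\M_0$, the weights $\omega$ of Lemma~\ref{lem:linear} stay bounded in $C^\infty(\M)$. The numbers $\sigma_\omega(y,\mathbf e_1)$ stay in a compact subset of $\{\re\sigma>0\}$. Hence there is $c_0>0$ such that
\begin{equation}\label{eq:gap}
\operatorname{dist}\big(T(\lambda,\sigma_\omega(y,\mathbf e_1),\vartheta),\Sigma'\big)\ge3c_0
\end{equation}
for all these $(\beta,\nu,y)$ and all $\vartheta$.

\textit{Step 3: almost parallel frequencies.} Let $D=\operatorname{diag}(1,\eta,\dots,\eta)$. By Lemma~\ref{lem:symbol}, $\sigma_\omega(y,D\xi)\to\sigma_\omega(y,\mathbf e_1)/\xi_1$ uniformly as $\eta\to0$. Fix $\eta>0$ so small that the projected $s$-jet of
\begin{equation}\label{eq:true}
\zeta\longmapsto\re\sum_{\xi\in\Xi}\lambda_\xi\,\sigma_\omega(y,D\xi)\,e^{\ii\xi\cdot(\vartheta+\zeta)}
\end{equation}
is always within $c_0$ of $T(\lambda,\sigma_\omega(y,\mathbf e_1),\vartheta)$.

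\textit{Step 4: the wavelength.} Apply Lemma~\ref{lem:linear} to
\[
u_\delta(z)=\chi(z)\,\re\sum_{\xi\in\Xi}\lambda_\xi\,e^{\ii D\xi\cdot z/\delta}.
\]
For $y\in\M_0$, put $f(\zeta)=-\delta^{-r-1}F^\delta_\nu(y+\delta D^{-1}\zeta)$. Consider its derivatives at $0$ of orders $r+2$ to $s$. The terms $G$ and $R$ each contribute $O(\delta)$. By Lemma~\ref{lem:symbol}, the remaining term contributes the derivatives of \eqref{eq:true} with $\vartheta=Dy/\delta$, up to $O(\delta)$. These errors are uniform in $(\beta,\nu,y)$.

For small $\delta$, \eqref{eq:gap} therefore shows that the $s$-jet of $f$ lies outside $\Sigma_s$. So $F_\nu^\delta$ has finite type on $\M_0$. It has no critical point outside $\M_0$, by the $C^1$ convergence in Lemma~\ref{lem:linear}. Thus $g_\delta\in\mathcal U_I\cap\mathcal O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variety}]
Let $g\in\bigcap_{n\ge2}\mathcal U_{[1/n,n]}$. Suppose that variety tends to infinity along a sequence of equilibria or rest points with intensities in $I$. Then $N\to\infty$. Pass to a subsequence along which the intensities converge and $\nu_N\to\nu$. By Lemma~\ref{lem:many}, all firms are located at zeros of maps $H$ that converge to $\nabla F_\nu$ in $C^\infty(\M)$.

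By compactness there is a point $y$ such that, in each neighborhood of $y$, the number of these zeros is unbounded along the sequence. This point is critical for $F_\nu$, and so it is interior. For each $n$, some subsequence has $n$ distinct zeros tending to $y$. By Lemma~\ref{lem:type}, $F_\nu$ is $n$-degenerate at $y$ for every $n$. This contradicts the choice of $g$.
\end{proof}

\begin{rmk}[The Bound Must Depend on $\beta$]\label{rmk:grow}
For the metrics in this proof, $F_*$ has finitely many maximizers, so every optimal measure has finite support. The size of that support tends to infinity with $\beta$. Indeed, if a probability measure $\nu$ has at most $K$ atoms $z_j$ and no other mass, then
\[
J(\nu)\le-\beta\int\min_j\varphi\big(d_\M(x,z_j)^2\big)\,d\mu(x)\le-\beta c_K
\]
for a constant $c_K>0$. On the other hand, $J(\mu)/\beta\to0$.
\end{rmk}

\section{The consequences of geometry for existence and market structure}

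\subsection{Regular markets have clustered equilibria}

Write $\langle\psi,\psi'\rangle=\int\psi\psi'S_*^{-2}\,d\mu$. For points $z_j$, abbreviate $k_j=k_{z_j}$, $\nabla k_j=\nabla_yk_y|_{y=z_j}$ and $Q_{ij}=\langle k_i,k_j\rangle$.

\begin{defi}[Regular Market]
The market $(g,\beta)$ is \emph{regular} if it has an optimal measure $\nu_*=\sum_{j=1}^Kw_j\delta_{z_j}$, with distinct points and positive weights, such that:
\begin{enumerate}
\item[(R1)] the $z_j$ are the only maximizers of $F_*$, and $C_j\triangleq-\nabla^2F_*(z_j)\succ0$;
\item[(R2)] the functions $k_1,\dots,k_K$ are linearly independent;
\item[(R3)] $\rho_{ij}\triangleq\langle\nabla k_i,\,k_i-k_j\rangle\ne0$ whenever $i\ne j$.
\end{enumerate}
\end{defi}

Condition (R3) says that when a firm leaves cluster $i$ for cluster $j$, the firms it leaves behind want to shift their product slightly.

By Lemma~\ref{lem:optimal}, conditions (R1) and (R2) make $\nu_*$ the unique optimal measure. They also make $(w,z)$ a nondegenerate critical point of
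\begin{equation}\label{eq:L}
\mathcal L(w,z)\triangleq J\Big(\sum_jw_j\delta_{z_j}\Big)-\sum_jw_j .
\end{equation}
Indeed, with $\nu=\sum_jw_j\delta_{z_j}$, the gradient of $\mathcal L$ has components $F_\nu(z_j)-1$ and $w_j\nabla F_\nu(z_j)$. At $\nu_*$, its second derivative in the direction $(q,v)$ is
\begin{equation}\label{eq:hess}
-\Big\|\sum_j\big(q_jk_j+w_j\,v_j\cdot\nabla k_j\big)\Big\|^2-\sum_jw_j\,v_j\cdot C_jv_j ,
\end{equation}
which is negative unless $(q,v)=0$.

\begin{thm}[Existence and Market Structure]\label{thm:exist}
Let Assumptions~\ref{ass:simple} and~\ref{ass:cost} hold, and let $(g,\beta)$ be regular. For every sufficiently large $N$, in each of the two games:
\begin{enumerate}
\item \textbf{Existence:} there is an equilibrium in pure strategies.
\item \textbf{Structure:} every equilibrium has variety exactly $K$. Its $j$th product is located at $z_j+O(1/N)$ and is sold by $Nw_j+O(1)$ firms, at the common price
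\[
c+\frac1\beta\Big(1+\frac{Q_{jj}}N+O(N^{-2})\Big).
\]
\end{enumerate}
\end{thm}

The obstacle to existence is that cluster sizes are integers, so profits cannot be equalized across clusters. We construct an approximate potential, in the spirit of \citet{ms}. Condition (R3) gives its optimizer a margin against unilateral moves that exceeds the approximation error.

\begin{proof}
\textit{Structure.} Consider any sequence of equilibria with $N\to\infty$. By Proposition~\ref{prop:limit}, $\nu_N\to\nu_*$, and the largest distance from a firm to $\{z_1,\dots,z_K\}$ tends to zero. The map $H$ tends to $\nabla F_*$ in $C^1$. By (R1), it is eventually injective on a fixed ball around each $z_j$. All firms in that ball are therefore at one point $\hat z_j$. Their share $\hat w_j$ of all firms tends to $w_j>0$.

Proposition~\ref{prop:limit} and the equations $H(\hat z_j)=0$ give $\nabla\mathcal L(\hat w,\hat z)=O(\eps)$. By \eqref{eq:hess}, $(\hat w,\hat z)=(w,z)+O(\eps)$. The price formula follows from Lemma~\ref{lem:many}(1). Firms at the same point charge the same price because the price equilibrium is unique.

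\textit{Existence.} Let $\Gamma_N=\{q\in\R^K:\ Nw+q\in\mathbb Z^K,\ \sum_jq_j=0\}$. For $(q,v)\in\Gamma_N\times\R^{Kd}$ in a fixed bounded set, place $Nw_j+q_j$ firms at $z_j+\eps v_j$ and let prices be in equilibrium. By Lemma~\ref{lem:many}(1), $S=S_*+\eps\psi+O(\eps^2)$, where
\[
\psi=\sum_j(q_j-w_jQ_{jj})\,k_j+\sum_jw_j\,v_j\cdot\nabla k_j .
\]
By Lemma~\ref{lem:many}(2), a firm in cluster $i$ has the deviation payoff
\begin{equation}\label{eq:V}
V_i(y)=F_*(y)-\eps\,\langle k_y,\ \psi-k_i+k_y\rangle+O(\eps^2)\quad\text{in }C^2(\M).
\end{equation}
Define the quadratic polynomial
\[
E(q,v)=\tfrac12\|\psi\|^2+\sum_jw_j\Big(\tfrac12v_j\cdot C_jv_j+\langle v_j\cdot\nabla k_j,k_j\rangle\Big)+\tfrac12\sum_jq_jQ_{jj}.
\]
It does not depend on $N$, and its quadratic part is positive definite by \eqref{eq:hess}.

Differentiating \eqref{eq:V} gives
\begin{equation}\label{eq:foc}
\begin{aligned}
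\nabla V_i(z_i+\eps v_i)&=-\eps\big(C_iv_i+\langle\nabla k_i,\psi+k_i\rangle\big)+O(\eps^2)\\
&=-\frac{\eps}{w_i}\nabla_{v_i}E(q,v)+O(\eps^2).
\end{aligned}
\end{equation}
By (R1), for large $N$ the function $V_i$ is strictly concave on a fixed small ball around each $z_j$, and its global maximum is attained in one of these balls. Its maximum on the $j$th ball is
\[
V_{ij}=1-\eps\langle k_j,\psi-k_i+k_j\rangle+O(\eps^2).
\]
Let $q^{ij}\in\Gamma_N$ be obtained from $q$ by lowering $q_i$ and raising $q_j$ by one. This adds $k_j-k_i$ to $\psi$, so
\begin{equation}\label{eq:switch}
\begin{aligned}
V_{ii}-V_{ij}&=\eps\big(\langle k_j-k_i,\psi\rangle+Q_{jj}-Q_{ij}\big)+O(\eps^2)\\
&=\eps\big(E(q^{ij},v)-E(q,v)\big)+O(\eps^2).
\end{aligned}
\end{equation}

Now let $(q,v^*)$ minimize $E$ over $\Gamma_N\times\R^{Kd}$. The set $\Gamma_N$ contains a point of $[-1,1]^K$, so these minimizers are bounded uniformly in $N$. We have $\nabla_vE(q,v^*)=0$, and hence
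\[
\nabla_{v_i}E(q^{ij},v^*)=-w_i\rho_{ij}\ne0\qquad(j\ne i).
\]
Neither this vector nor the Hessian of $E$ depends on $N$. Reoptimizing $v$ at $q^{ij}$ therefore lowers $E$ by at least a constant $c_1>0$, and
\begin{equation}\label{eq:margin}
E(q^{ij},v^*)\ \ge\ \min_vE(q^{ij},v)+c_1\ \ge\ E(q,v^*)+c_1 .
\end{equation}

By \eqref{eq:foc}, the exact location first-order conditions of the $K$ clusters take the form $\nabla^2_vE\,(v-v^*)=O(\eps)$. The right side is continuous on the unit ball around $v^*$. Brouwer's theorem gives a solution $v=v^*+O(\eps)$. At this solution each firm in cluster $i$ earns $V_{ii}$. By \eqref{eq:switch} and \eqref{eq:margin},
\[
V_{ii}-V_{ij}\ge c_1\eps-O(\eps^2)>0\qquad(j\ne i).
\]
Every firm is thus at the global maximum of its deviation payoff.
\end{proof}

\subsection{Generic geometry makes almost every market regular}

\begin{thm}[Generic Regularity]\label{thm:regular}
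Under Assumptions~\ref{ass:simple} and~\ref{ass:cost}, for a generic metric $g$, the market $(g,\beta)$ is regular for all $\beta$ outside a closed subset of $(0,\infty)$ of Lebesgue measure zero.
\end{thm}

The proof is in Appendix~\ref{app:regular}. Proposition~\ref{prop:generic} reduces (R1) and (R2) to a finite-dimensional transversality argument. For (R3), we show that a persistent failure would make $(k_i-k_j)/S_*$ constant on $\partial\M$. This is impossible, because the consumers at the two ends of the geodesic through $z_i$ and $z_j$ rank these products in opposite ways.

By Remark~\ref{rmk:grow}, the equilibria given by Theorems~\ref{thm:exist} and~\ref{thm:regular} have arbitrarily many clusters when $\beta$ is large. At the other extreme, when $K=1$, the Hessian condition in (R1) reads $\mathbf\Psi\succ\beta\mathbf\Phi$ in terms of the centripetal and centrifugal matrices of \citet{lk}. This is their local condition in the limit $N\to\infty$.

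\section{Welfare and Market Efficiency of Clustering}

Let $\mathcal W$ be expected consumer utility, including the shocks $e_i$, plus profits. Up to an additive constant,
\[
\beta\mathcal W=\int\Big(\log\sum_je^{-m_j}k_{y_j}+\sum_jm_jf_j\Big)d\mu .
\]

\begin{cor}[Near Efficiency]
In a regular market, every equilibrium of either game achieves welfare within $O(N^{-2})$ of the maximum over all locations and prices of $N$ firms.
\end{cor}

\begin{proof}
Let $f_j^0=\eps k_{y_j}/S_{\nu_N}$ be the choice probabilities at equal prices. Substitution gives
\[
\beta\mathcal W=\log N+J(\nu_N)-\int\sum_jf_j\log(f_j/f_j^0)\,d\mu .
\]
The last integrand lies between $0$ and $\sum_jf_j^0(f_j/f_j^0-1)^2$. So $\beta\mathcal W\le\log N+J(\nu_*)$ at every profile. In equilibrium $f_j/f_j^0=1+O(\eps)$, so that integrand is $O(\eps^2)$. Also $J(\nu_N)=J(\nu_*)-O(\eps^2)$, because $(\hat w,\hat z)$ is within $O(\eps)$ of the critical point $(w,z)$ of $\mathcal L$.
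\end{proof}

A planner who could give every firm its own design would gain almost nothing. The welfare trap of \citet{lk} concerns a different criterion, which leaves out the taste shocks.

\section{Bounded and unbounded variety on canonical spaces}\label{sec:canonical}

Proposition~\ref{prop:limit} needs only a compact space and a continuous kernel (see Appendix~\ref{app:timing}). A weak limit of measures supported on at most $K$ points is supported on at most $K$ points. So if no optimal measure has finite support, variety tends to infinity along any sequence of equilibria with $N\to\infty$. We then say that \emph{clustering fails}. In that case, existence for large $N$ and bounded variety cannot both hold.

\subsection{The Hotelling segment: $\M=[0,1]$}

With quadratic costs, each $F_\nu$ is analytic, and it is nonconstant by \eqref{eq:inward}. It therefore has finite type everywhere. Lemmas~\ref{lem:many} and~\ref{lem:type} do not use $d\ge2$, so the conclusion of Theorem~\ref{thm:variety} holds on the segment without any perturbation.

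With linear costs and $\beta>2$, clustering fails. The relevant measure comes from the absolute-error rate--distortion problem \citep{tan}. Let $\nu$ be Lebesgue measure on $[1/\beta,1-1/\beta]$, plus a mass $1/\beta$ at each end of that interval. Direct integration gives $S_\nu=2/\beta$ and $F_\nu=1$ on the interval. At distance $t/\beta$ outside it,
\[
F_\nu=\tfrac12\big((1-t)e^t+\cosh t\big)\le1 .
\]
So $\nu$ is optimal, and $S_*$ is constant on an interval. The index of a finitely supported measure satisfies $S''=\beta^2S>0$ away from its atoms, so no such measure is optimal.

\subsection{The Salop circle: $\M=\mathbb S^1$}

With quadratic costs, clustering fails for every $\beta$. By symmetry $F_\mu\equiv1$, so $S_*$ is constant. The index of a finitely supported measure has a corner at the antipode of each atom. These corners come from the cut locus, which Assumption~\ref{ass:simple} excludes.

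\subsection{The Euclidean ball}

The unit ball with quadratic costs and $d\ge2$ satisfies both assumptions. Here $S_\nu$ is the restriction of a Gaussian convolution, so it determines $\nu$ by analytic continuation and Fourier inversion. The optimal measure is thus unique and invariant under rotations. If it had finite support, it would be $\delta_0$. But
\[
\nabla^2F_{\delta_0}(0)=\Big(\frac{4\beta^2}{d+2}-2\beta\Big)\mathrm{Id},
\]
so $\delta_0$ is not optimal when $\beta>(d+2)/2$, and clustering fails. Genericity therefore cannot be dropped from our combined conclusions. By Theorem~\ref{thm:variety}, there are metrics arbitrarily close to the Euclidean one, in the $C^\infty$ topology, for which variety is bounded at every $\beta$.

\section{Concluding Remarks}

\noindent\textbf{From Minimum Differentiation to Local Clustering.}
On a generic simple space with smooth costs, the breakup of the single cluster does not end Hotelling's sameness. Greater precision of choice eventually creates more products, but a greater number of firms cannot create more than boundedly many. In a regular market with enough firms, additional firms only enlarge the existing clusters and shift them slightly. This remains true when firms anticipate price competition.

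\medskip
\noindent\textbf{Limits and Future Directions.}
The proof gives no explicit value for $\bar K$, and the number of firms needed for existence depends on the market. We do not prove existence for small $N$ or at the exceptional values of $\beta$, and we do not study mixed equilibria. We also leave open which spaces with a cut locus have generically bounded variety.

\appendix

\section{Simple manifolds and oscillating metrics}\label{app:geometry}

We use the following standard facts \citep[Chapter~3]{psu}. A simple manifold is diffeomorphic to a closed ball. Its geodesics minimize length, and those through an interior point meet the boundary transversally at both ends. The exit time $\ell(y,\theta)$ is smooth for interior $y$. The map $(y,x)\mapsto\exp_y^{-1}x$ is smooth on $\M\times\M$, and hence so is $d_\M^2$. Simplicity is preserved by small smooth perturbations of the metric.

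These objects are defined by differential equations and nondegenerate implicit equations. They therefore depend continuously on $g$ in the $C^\infty$ topology, and smoothly on the parameters of a smooth family of metrics. Their derivative along such a family is a continuous linear function of the variation of the metric.

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
We may assume that $\chi$ is real. Write $\exp_yt\theta=y+t\,\Theta(y,\theta,t)$, where $\Theta$ is smooth and $\Theta(y,\theta,0)=\theta$. The passage to Euclidean polar coordinates, $(t,\theta)\mapsto(\varrho,e)=(t|\Theta|,\Theta/|\Theta|)$, is a diffeomorphism up to $t=0$ and is smooth in $y$. So \eqref{eq:A} becomes
\[
e^{-\ii\xi\cdot y/\delta}A_\omega u(y)=\int_{\mathbb S^{d-1}}\int_0^\infty\tilde b(y,e,\varrho)\,e^{\ii\varrho\,\xi\cdot e/\delta}\,d\varrho\,de .
\]
The amplitude $\tilde b$ is real and smooth. It contains the factor $\chi(y+\varrho e)$, so it has bounded support in $\varrho$. Split $\tilde b=b_1+b_2$ by a smooth cutoff in $\xi\cdot e/|\xi|$, so that $b_1$ vanishes near $\{\xi\cdot e=0\}$ and $b_2$ is supported in $\{|\xi\cdot e|\le|\xi|/2\}$.

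Integrating by parts twice in $\varrho$, we find that $b_1$ contributes
\[
\ii\delta\int\frac{b_1(y,e,0)}{\xi\cdot e}\,de+O(\delta^2).
\]
The leading term is purely imaginary.

The map $e\mapsto\xi\cdot e$ is a submersion on the support of $b_2$. It sends $b_2\,de$ to a smooth compactly supported density $B(y,\varrho,\cdot)$ on $\R$. The transform $\hat B(y,\varrho,\tau)=\int B(y,\varrho,t)e^{\ii\tau t}dt$ and its derivatives decay rapidly in $\tau$. So $b_2$ contributes
\[
\delta\int_0^\infty\hat B(y,\delta\tau,\tau)\,d\tau=\delta\int_0^\infty\hat B(y,0,\tau)\,d\tau+O(\delta^2).
\]
By Fourier inversion, the last integral has real part $\pi B(y,0,0)$. At $\varrho=0$ we have $\tilde b\,de=\chi(y)\,b_\omega\,d\theta/|\theta|$ and $\xi\cdot e=\xi\cdot\theta/|\theta|$. Hence $B(y,0,0)$ is the density at $0$ of the image of $\chi(y)b_\omega(y,\theta,0)\,d\theta$ under $\theta\mapsto\xi\cdot\theta$. This gives \eqref{eq:real}.

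The phase does not depend on $y$, so the same estimates hold after differentiation in $y$. If $y\notin\operatorname{supp}\chi$, then $\tilde b$ vanishes near $\varrho=0$, and both contributions are $O(\delta^n)$ for all $n$. Each estimate involves finitely many derivatives of $\tilde b$, which gives the stated uniformity and continuity. Homogeneity holds because $u$ depends only on $\xi/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Shrink $\mathcal O$ so that $\exp_y^{-1}x$ and its first derivatives in $(y,x)$ are uniformly bounded over $\mathcal O$. Choose $p\ge2$ such that $\mathcal O$ contains all smooth metrics close enough to $g$ in $C^{p-1}$, and put $r=2p+3$. For small $\delta$, the metrics
\[
g^\tau=(1+\tau\delta^pu_\delta)\,g,\qquad0\le\tau\le1,
\]
all lie in $\mathcal O$. The metric $g_\delta$ corresponds to $\tau=\delta^{p+3}$.

Call a family of maps \emph{moderate} if its derivatives of each order $n\ge1$ are $O(\delta^{1-n})$. Equivalently, after both domain and target are dilated by $1/\delta$, its derivatives of each positive order are bounded. By the chain rule, compositions of moderate maps are moderate. So is the inverse of a moderate diffeomorphism, provided that its first derivative is bounded. By Gronwall's inequality, applied successively to the variational equations, so is the time-one map of a moderate vector field.

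Treat $\tau$ as a variable that is constant along the geodesic flow. Since $p\ge2$, the geodesic vector field of $g^\tau$ is moderate as a function of $\tau$, position and bounded velocity. Hence $(\tau,y,v)\mapsto(\tau,y,\exp^\tau_yv)$ is moderate. Its inverse has a bounded first derivative by the choice of $\mathcal O$, so the inverse is moderate too. It follows that the squared distance and the kernel $k^\tau(x,y)$ are moderate in $(\tau,x,y)$. In particular, $\partial_\tau^2\partial_y^\gamma k^\tau=O(\delta^{-1-|\gamma|})$. By Taylor's formula at $\tau=\delta^{p+3}$, the kernel of $g_\delta$ equals
\[
k+\delta^r\dot k_{u_\delta}+R_0,\qquad\partial_y^\gamma R_0=O(\delta^{2p+5-|\gamma|})=O(\delta^{r+2-|\gamma|}).
\]

The function $F_\nu^\delta$ is the integral of this kernel against $\omega_\delta\,d\V$, where $\omega_\delta$ is the new consumer density divided by the new index. Distances and volumes change by factors $1+O(\delta^r)$, so $\omega_\delta=\omega+O(\delta^r)$ uniformly. Put $G(y)=\int k_y\,\omega_\delta\,d\V$. Then $G=F_\nu+O(\delta^r)$ in every $C^n$, and the remainder is
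\[
R=\int R_0\,\omega_\delta\,d\V+\delta^r\int\dot k_{u_\delta}\,(\omega_\delta-\omega)\,d\V .
\]
By \eqref{eq:kdot}, $\partial_y^\gamma\dot k_{u_\delta}=O(\delta^{-|\gamma|})$. Since $2r\ge r+2$, this proves the bound on $R$. It also gives $F_\nu^\delta=F_\nu+O(\delta^{r-1})$ in $C^1(\M)$.
\end{proof}

\section{The two timings with many firms}\label{app:timing}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Choose $\kappa>0$ with $\kappa\le k\le1$.

(1) A zero markup is never a best reply. The price first-order condition is
\begin{equation}\label{eq:price}
m_i=\frac{\int f_i\,d\mu}{\int f_i(1-f_i)\,d\mu}.
\end{equation}
If it holds for all firms, all markups exceed $1$. The firm with the largest markup has $f_i\le\eps/\kappa$, so all markups are at most $(1-\eps/\kappa)^{-1}\le2$.

On $[1,2]^N$ the right side of \eqref{eq:price} lies between $1$ and $1+O(\eps)$. Its derivative is $O(\eps)$ in $m_i$ and $O(\eps^2)$ in each other markup. It thus defines a contraction in the maximum norm, whose fixed point is smooth in locations. Against these rival prices, $f_i=O(\eps)$ for every $m_i\ge0$. So every critical point of firm $i$'s profit lies in $[1,2]$, where it is unique. Profit vanishes at $m_i=0$ and as $m_i\to\infty$, so that point is its global maximum. Expanding \eqref{eq:price} gives the stated formula.

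We record a consequence. Regard $S\in C(\M)$ as a free parameter, bounded above and away from zero, and substitute $f=\eps e^{1-m}k_y/S$ in \eqref{eq:price}. The right side minus $1$ is $O(\eps)$, together with all its derivatives in $(m,y,S)$. The equation therefore has a unique solution $m(y;S)\in[1,2]$. Put $a(y;S)=e^{1-m(y;S)}$. Then $m-1$ and $a-1$ are $O(\eps)$ with all their derivatives. In a price equilibrium, $m_j=m(y_j;S)$ and
\begin{equation}\label{eq:S}
S=\eps\sum_ja(y_j;S)\,k_{y_j}.
\end{equation}
The derivative $\mathcal T$ of the right side with respect to $S$ has norm $O(\eps)$ on $C(\M)$. So, when prices adjust to a move by firm $i$,
\begin{equation}\label{eq:dS}
\nabla_{y_i}S=\eps\,(\mathrm{Id}-\mathcal T)^{-1}\,\nabla_y\big[a(y;S)k_y\big]\Big|_{y=y_i}.
\end{equation}
This is $O(\eps)$. Differentiating once more shows that $\nabla^2_{y_i}S=O(\eps)$ as well.

(2) In the simultaneous game,
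\begin{equation}\label{eq:best}
V_i(y)=\max_{m\ge0}\ me^{1-m}\int\frac{k_y}{S_{-i}+\eps e^{1-m}k_y}\,d\mu .
\end{equation}
As above, the maximizer differs from $1$ by $O(\eps)$, with all derivatives in $(y,S_{-i})$. Hence $me^{1-m}=1+O(\eps^2)$ in the same sense. Expanding the integral proves the claim.

In the two-stage game firm $i$'s price is still a best reply. So \eqref{eq:best} holds with $S_{-i}=\eps\sum_{j\ne i}a(y_j;S)k_{y_j}$ evaluated at the new prices. As a function of firm $i$'s location, $S$ changes by $O(\eps)$ in $C^2$. Since the derivatives of $a$ are $O(\eps)$, the index $S_{-i}$ changes by $O(\eps^2)$ in $C^2$. This does not affect the expansion.

(3) In the simultaneous game, the envelope theorem gives $\nabla V_i(y_i)=H(y_i)$ with
\[
H(y)=m(y;S)\,a(y;S)\int\frac{\nabla_yk_y}{S}\Big(1-\frac{\eps\,a(y;S)\,k_y}{S}\Big)d\mu .
\]
In the two-stage game, put $U(y;S)=m(y;S)\,a(y;S)\,F_S(y)$. By \eqref{eq:dS} we may take
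\[
H(y)=\nabla_yU(y;S)+\eps\,D_SU(y;S)\,(\mathrm{Id}-\mathcal T)^{-1}\,\nabla_y\big[a(y;S)k_y\big].
\]
In both formulas, $S$ and $\mathcal T$ are fixed at the given profile and are common to all firms. Since $S=S_{\nu_N}+O(\eps)$, we get $H=\nabla F_{\nu_N}+O(\eps)$ in every $C^n$.
\end{proof}

If $k$ is only continuous and positive, the same proof gives (1) with continuous dependence, and (2) in the uniform norm. For the two-stage game, the identity $S=S_{\nu_N}+O(\eps)$ already shows that one firm's move changes $S$ by $O(\eps)$. This is all that Proposition~\ref{prop:limit} uses.

\section{Formal proof of generic regularity}\label{app:regular}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
\textit{Step 1: regularity is open.} Suppose that (R1) and (R2) hold. The nondegenerate critical point $(w,z)$ of \eqref{eq:L} persists under small changes of $(g,\beta)$. It varies continuously, and smoothly in smooth families. Let $\nu$ be the corresponding measure. The function $F_\nu$ has value $1$ and zero gradient at the new points $z_j$, and it is $C^2$-close to the old $F_*$. So it is below $1$ everywhere else. The identity $\int F_\nu\,d\nu=1$ shows that $\nu$ has mass one, and $\nu$ is optimal by Lemma~\ref{lem:optimal}. Thus (R1) and (R2) persist. So does (R3), by continuity.

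\medskip
\textit{Step 2: the metric controls finitely many jets.} Let $K\le K'$, let $z_1,\dots,z_{K'}$ be distinct interior points, and let $\nu=\sum_{l\le K}w_l\delta_{z_l}$ with arbitrary positive weights. Put $\omega=1/(\V(\M)S_\nu)$. Along the metrics $(1+\tau u)g$, with $\nu$ fixed, the derivative of $F_\nu$ is
\begin{equation}\label{eq:Fdot}
\dot F(y)=-A_\omega u(y)+\frac d2\int k_y\,\omega\Big(u-\int u\,d\mu\Big)d\V+\sum_{l\le K}w_l\,\big(A_{k_y\omega/S_\nu}u\big)(z_l).
\end{equation}
The three terms come from the kernel, the consumer distribution and the index. We extend this formula linearly to complex $u$, and take
\begin{equation}\label{eq:test}
u(z)=\chi(z)\,e^{\ii\xi\cdot(z-z_j)/\delta},
\end{equation}
where $\chi\in C_c^\infty(\inte\M)$ equals $1$ near $z_j$ and $0$ near the other points.

The second term of \eqref{eq:Fdot} is $O(\delta^n)$ for all $n$, by integration by parts. By Lemma~\ref{lem:symbol}, the third term is $O(\delta)$ if $j\le K$, and $O(\delta^n)$ for all $n$ if $j>K$. These bounds also hold for derivatives in $y$. The first term and its derivatives are $O(\delta^n)$ for all $n$ at the points $z_l\ne z_j$, while
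\begin{equation}\label{eq:lead}
\partial^\gamma A_\omega u(z_j)=\delta^{1-|\gamma|}\big((\ii\xi)^\gamma\sigma_\omega(z_j,\xi)+O(\delta)\big).
\end{equation}

Let $\mathcal E(g,w,z)$ be the list of $2$-jets of $F_\nu$ at $z_1,\dots,z_{K'}$. We claim that \emph{if $k_1,\dots,k_K$ are linearly independent, the derivative of $\mathcal E$ in $(g,w)$ is onto.}

Suppose that a functional $\sum_l(\mathcal P_l(\partial)\dot F)(z_l)$, with polynomials $\mathcal P_l$ of degree at most $2$, vanishes on the image. If $\mathcal P_j\ne0$ has degree $n$, choose $\xi\ne0$ at which its leading part is nonzero, and apply the functional to the variation \eqref{eq:test}. Since $\sigma_\omega\ne0$, the first term of \eqref{eq:Fdot} contributes at exact order $\delta^{1-n}$. The other terms can cancel this only if $n=0$ and $j\le K$. So the functional has the form $\sum_{l\le K}c_l\dot F(z_l)$. The derivative of $F_\nu(z_l)$ in $w_j$ is $-\int k_lk_jS_\nu^{-2}d\mu$, and this matrix is invertible by independence. Hence every $c_l$ is zero, which proves the claim.

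\medskip
\textit{Step 3: (R1) and (R2) hold almost surely.} We perturb the metric at random, as in the theory of prevalence \citep{hsy}. Fix a compact interval $I$, a nonempty open set $\mathcal O\subset\mathcal U_I$, and $g_0\in\mathcal O$. Choose smooth symmetric $2$-tensors $T_1,T_2,\dots$ whose span is $C^\infty$-dense. Scale them so that
\[
g_t=g_0+\sum_nt_nT_n
\]
converges in $C^\infty$, uniformly in $t\in[-1,1]^{\mathbb N}$, to a metric in $\mathcal O$. Let the $t_n$ be independent and uniform. Fix $\beta\in I$.

Since $g_t\in\mathcal U_I$, the function $F_*$ has finitely many maximizers. Take an optimal measure with the fewest atoms, say $z_1,\dots,z_K$. If $\sum_jc_jk_j=0$, integration against $d\mu/S_*$ gives $\sum_jc_j=0$. Unless all $c_j$ vanish, we could then shift the weights along $(c_j)$ and remove an atom without changing the index. So (R2) holds.

If (R1) fails, then either some Hessian is singular or there is an additional maximizer $z_{K+1}$. Put $K'=K$ in the first case and $K'=K+1$ in the second. Let $W$ be the algebraic set of lists of jets that have value $1$ and zero gradient at all $K'$ points and, when $K'=K$, some singular Hessian. Then $\mathcal E(g_t,w,z)\in W$. In both cases
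\[
\operatorname{codim}W=K+K'd+1,
\]
which is one more than the number of coordinates of $(w,z)$.

By Step 2 and the density of the span of the $T_n$, the map $\mathcal E$ is a submersion in $(t_1,\dots,t_n,w,z)$ at this point, for some $n$. Now fix $K$, $K'$, $n$ and the coordinates $t_{n+1},t_{n+2},\dots$. On the open set where $\mathcal E$ is a submersion, $\mathcal E^{-1}(W)$ is a finite union of submanifolds of dimension at most $n-1$. Its projection to $(t_1,\dots,t_n)$ has measure zero. Fubini's theorem and a countable union over $(K,K',n)$ show that (R1) and (R2) hold almost surely.

\medskip
\textit{Step 4: (R3) holds almost surely.} Cover the set of $t$ satisfying (R1) and (R2) by countably many open sets on which the atoms are labeled as in Step 1. Work on one such set, and fix $i\ne j$.

We use the following observation twice. A smooth function of one variable has only countably many zeros with nonzero derivative. Apply this to each $t_n$ and use Fubini's theorem. It follows that, almost surely on the event that a smooth quantity vanishes at $g_t$, its derivatives along all $T_n$ vanish. By density, its derivative along every variation of the metric then vanishes.

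Put $h=(k_i-k_j)/S_*$, so that
\[
\rho_{ij}=\nabla_y\int k_y\,h\,\omega\,d\V\,\Big|_{y=z_i}.
\]
We compute its derivative along a variation \eqref{eq:test} centered at $z_i$. With $(w,z)$ fixed, the variation of $k_y$ contributes $-\ii\sigma_{h\omega}(z_i,\xi)\,\xi+O(\delta)$. The variation of $h\omega\,d\V$ contributes $O(\delta)$, because it consists of terms like the last two in \eqref{eq:Fdot}.

We must add the effect through $(w,z)$. By Step 2, the variations of $F_\nu(z_l)$ and $\nabla F_\nu(z_l)$ are all $O(\delta)$, except that
\[
\nabla\dot F(z_i)=-\ii\sigma_\omega(z_i,\xi)\,\xi+O(\delta).
\]
The response of $(w,z)$ is a fixed real linear function of these variations, obtained by differentiating $\nabla\mathcal L=0$. So there is a real $d\times d$ matrix $B$, independent of $\xi$ and $\delta$, such that
\[
\dot\rho_{ij}=-\ii\sigma_{h\omega}(z_i,\xi)\,\xi+\ii\sigma_\omega(z_i,\xi)\,B\xi+O(\delta).
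\]

Almost surely on $\{\rho_{ij}=0\}$, this derivative vanishes for all $\xi$ and $\delta$. Letting $\delta\to0$, we see that every $\xi\ne0$ is an eigenvector of $B$. So $B=h_0\,\mathrm{Id}$ for a real number $h_0$, and $\sigma_{h\omega}=h_0\sigma_\omega$ at $z_i$. Hence
\[
\bar h(\xi)\triangleq\frac{\re\sigma_{h\omega}(z_i,\xi)}{\re\sigma_\omega(z_i,\xi)}=h_0\qquad\text{for all }\xi\ne0 .
\]
Now apply the observation to $\bar h(\xi)-\bar h(\xi')$ for rational $\xi,\xi'$, and use continuity in $\xi$. Almost surely on $\{\rho_{ij}=0\}$,
\begin{equation}\label{eq:const}
\bar h(\xi)\text{ and its derivative along any variation of $g$ are independent of }\xi .
\end{equation}

We show that \eqref{eq:const} is impossible. By \eqref{eq:b} and \eqref{eq:real}, $\bar h(\xi)$ is a weighted average of $h$ over the hypersurface $Y_\xi$ swept out by the geodesics from $z_i$ with $\xi\cdot\theta=0$. The weight is smooth and positive near $\partial\M$. Fix $x\in\partial\M$, and choose $\xi,\xi'$ with $x\in Y_\xi$ and $x\notin Y_{\xi'}$.

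Let $\chi_\delta:\partial\M\to[0,1]$ be smooth, equal to $1$ within distance $\delta/2$ of $x$, and zero beyond distance $\delta$. Push the boundary inward along the normal by $\tau\chi_\delta$. Pull the smaller domain back to $\M$ by a smooth family of diffeomorphisms that starts at the identity and fixes a neighborhood of the $z_l$. For small $\tau\ge0$ this gives a smooth family of simple metrics. Distances in the smaller domain are unchanged, by uniqueness of geodesics.

Differentiate at $\tau=0$. The removed volume has derivative $O(\delta^{d-1})$, so $(w,z)$ has derivative $O(\delta^{d-1})$. For small $\delta$ the hypersurface $Y_{\xi'}$ misses the support of $\chi_\delta$. Thus $\bar h(\xi')$ has derivative $O(\delta^{d-1})$. The hypersurface $Y_\xi$ meets $\partial\M$ transversally at $x$, so it loses weight near $x$ at a rate of exact order $\delta^{d-2}$. Thus $\bar h(\xi)$ has derivative
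\[
-c_\delta\,\delta^{d-2}\big(h(x)-h_0+O(\delta)\big)+O(\delta^{d-1}),
\]
where $c_\delta$ is bounded above and away from zero. By \eqref{eq:const}, $h(x)=h_0$.

Since $x$ was arbitrary, $h$ is constant on $\partial\M$. But the maximal geodesic through $z_i$ and $z_j$ has one endpoint strictly closer to $z_i$ and the other strictly closer to $z_j$. So $h$ takes both signs on $\partial\M$, a contradiction. The event $\{\rho_{ij}=0\}$ therefore has probability zero.

\medskip
\textit{Step 5: conclusion.} Let $Z_I(g)$ be the set of $\beta\in I$ for which $(g,\beta)$ is not regular. For each $\beta\in I$, the market $(g_t,\beta)$ is almost surely regular. By Fubini's theorem, $Z_I(g_t)$ almost surely has measure zero. Since $\mathcal O$ was an arbitrary open subset of the dense set $\mathcal U_I$, such metrics are dense in $\mathcal G$.

By Step 1, $Z_I(g)$ is compact, and any open set containing it also contains $Z_I(g')$ for all $g'$ near $g$. Hence the metrics for which $Z_{[1/n,n]}(g)$ has measure less than $1/n$ form an open dense set. Every metric in the intersection of these sets over $n\ge2$ has the required property.
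\end{proof}

\end{document}
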